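# Flow Matching Without Smoothness: Near-Parametric Rates for Velocity Fields and Zero-Flow Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-flow tests compare two distributions through the flow-matching field between them. This field is a regression function of $d+1$ variables, so one expects that learning it requires smoothness and gives a rate that deteriorates with $d$. We show that neither is true away from the endpoints of the path. For any two unknown bounded densities on $[0,1]^d$, with no smoothness and no lower bound, the velocity and the zero-flow witness can be learned with excess flow-matching loss $O(\log n/n)$ in every fixed dimension. This holds whenever time is drawn from a bounded density with little mass near the endpoints. At distance about $t$ from an endpoint, the minimax loss is $\min\{1,1/(nt^d)\}$ up to one logarithm. The resulting test detects a time-averaged zero-flow discrepancy of order $\log n/n$, and no test improves on $1/n$. Averaging over time is essential: uniformly consistent testing is possible if and only if the time law has no atom, which rules out the midpoint criterion. The proof combines kinetic velocity averaging with a new estimator of a convolution in Hellinger distance.

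## 1 Introduction

Many modern two-sample tests fit a witness function on one part of the data and evaluate it on the rest (Kübler et al., 2022). Their level is then automatic, while their power depends on how well the witness can be learned.

Flow matching (Lipman et al., 2023; Liu et al., 2022) provides one such witness. The velocity between two identical distributions vanishes at the midpoint (Wang et al., 2026a), and a random time flip extends this symmetry to all times (Shlenskii et al., 2026). Wang et al. (2026b) build on it the Zero-Flow Discrepancy (ZFD) and the test ZF2ST. Their power analysis holds the witness fixed, and they leave open a finite-sample theory that accounts for learning it. Underneath lies a question about flow matching itself: how many samples are needed to learn the velocity between two unknown distributions?

Existing answers draw regularity from one of two sources. The first is smoothness. For $\beta$-Hölder velocities, regression gives the rate $n^{-2\beta/(2\beta+d+1)}$ up to logarithms (Huang et al., 2026), and faster bounds for a fixed network class leave an approximation error (Sahoo et al., 2026). Closest to our work, Mena et al. (2025) study rectified flow between smooth densities and obtain root-$n$ semiparametric estimators of the velocity at a fixed time. Root-$n$ estimation of the density of a sum, under regularity conditions, goes back to Frees (1994); see also Schick and Wefelmeyer (2004) and Giné and Mason (2007). For testing, English et al. (2026) attain the minimax rate for Sobolev alternatives with a noisy interpolant. The second source is a known Gaussian kernel. After Gaussian smoothing at scale $\sigma$, the denoiser of a rough distribution can be learned at rate $1/(n\sigma^d)$ up to logarithms (Zhang et al., 2024; see also Wibisono et al., 2024).

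The zero-flow setting has neither source, since no noise is added and both endpoints are unknown and possibly rough. We prove that, on average over time, each unknown distribution smooths the other at the same statistical rate as a known Gaussian kernel. The main results are these.

- We determine the minimax flow-matching loss over all bounded densities, at every time scale, up to one logarithm (Theorems 3.1 and 3.2). The main tool learns a convolution on any finite abelian group in Hellinger distance, with sample size logarithmic in the order of the group (Theorem 3.3).
- We prove a finite-sample power bound for ZF2ST with a learned witness. It is optimal up to one logarithm for time laws with little mass near the endpoints (Theorem 4.1).
- We show that both ingredients of the method are needed. No test is uniformly consistent at a single time (Theorem 4.2), and linear smoothing of all $n^2$ cross pairs suffers from the curse of dimensionality (Proposition 4.1).

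## 2 Background

**Notation.** Let $\Omega=[0,1]^d$, and let $\mathcal D_M$ be the set of probability densities on $\Omega$ bounded by $M\ge1$. We observe $n\ge2$ independent draws from each of $p,q\in\mathcal D_M$. Coordinates are written $x^{(i)}$. For nonnegative functions, $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. The positive constants $c_d,C_d$ depend only on $d$.

**Flow matching.** For independent $X\sim p$ and $Y\sim q$, let $Z_t=(1-t)X+tY$ have density $p_t$. The velocity and the flux are
$$\mathbf v_t(z)=\mathbb E[Y-X\mid Z_t=z],\qquad \mathbf j_t=p_t\mathbf v_t .$$
The excess flow-matching loss of a field $\mathbf u$ at time $t$ is $\int\|\mathbf u-\mathbf v_t\|^2p_t$.

**Time laws.** A time law is a probability measure $\nu$ on $(0,1/2]$, where each $t$ stands for the pair $\{t,1-t\}$. Its modulus is $\omega_\nu(r)=\sup_s\nu([s,s+r])$. We call $\nu$ *regular* if it has a bounded density and $\int t^{-d}\,d\nu<\infty$. Examples are the uniform law on $[t_0,1/2]$ with $0<t_0<1/2$, the density proportional to $t^d$, and the logit-normal law used in large-scale training (Esser et al., 2024), folded at $1/2$.

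**Zero-flow discrepancy.** Let $\widetilde Z_t$ equal $Z_t$ or $Z_{1-t}$ according to an independent fair coin. Its density is $\widetilde p_t=(p_t+p_{1-t})/2$. The flux residual of Wang et al. (2026b) is
$$\mathbf g(z,t)=\frac{\mathbf j_t(z)+\mathbf j_{1-t}(z)}{p_t(z)+p_{1-t}(z)}=\mathbb E[Y-X\mid\widetilde Z_t=z].$$
With $\mu$ the law of $(\widetilde Z_t,t)$ for $t\sim\nu$, set $\mathrm{ZFD}_\nu(p,q)=\|\mathbf g\|_\mu^2$. The uniform law gives their ZFD, and $\nu=\delta_{1/2}$ gives the midpoint discrepancy.

*Remark 1 (Identification).* For every time law, $\mathrm{ZFD}_\nu=0$ forces $p=q$. Indeed, choose $t$ with $\mathbf j_t+\mathbf j_{1-t}=0$ and integrate against $\nabla P$, where $P$ is a homogeneous polynomial of degree $k$. If all lower moments of $p$ and $q$ agree, the mixed terms cancel by antisymmetry and leave $k(t^{k-1}+(1-t)^{k-1})(\mathbb EP(Y)-\mathbb EP(X))=0$. By induction all moments agree.

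**Zero-flow test.** Given a witness $\mathbf h$, ZF2ST computes the scores $s_i=\langle\mathbf h(\widetilde Z_{t_i},t_i),Y_i-X_i\rangle$ on held-out pairs, with independent times and coins. It compares their mean $\hat\tau$ with $n_{\rm perm}$ copies $\hat\tau^{(b)}$ in which the scores receive independent random signs. It rejects when
$$1+\#\{b:\hat\tau^{(b)}\ge\hat\tau\}\le\alpha(n_{\rm perm}+1).$$

## 3 From Bounded Densities to a Learnable Field

### 3.1 Minimax Rates

We estimate the marginals, the velocities and the witness together, under the loss
$$\mathcal L_t=\sum_{s\in\{t,1-t\}}\Big[H^2(\hat p_s,p_s)+\int\|\hat{\mathbf v}_s-\mathbf v_s\|^2p_s\Big]+\int\|\hat{\mathbf g}(\cdot,t)-\mathbf g(\cdot,t)\|^2\,\widetilde p_t .$$

**Theorem 3.1 (Learning without smoothness).** *For every $M\ge1$ and every integer $R\ge2$ there is an estimator such that, for all $p,q\in\mathcal D_M$ and all time laws $\nu$,*
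$$\mathbb E\int\mathcal L_t\,d\nu(t)\le r_n(\nu):=C_d\left[\int\min\Big\{1,\frac{M\log(nR)}{n\,t^d}\Big\}\,d\nu(t)+M\sqrt{\omega_\nu(1/R)}\right].\tag{1}$$

Appendix A.3 contains the proof. The parameter $R$ is a spatial resolution. It enters the statistical error only through its logarithm, so it can be taken large enough to make the second term negligible. The first term is sharp at every time scale, up to the logarithm.

**Theorem 3.2 (Lower bound).** *Let $M\ge100^d$ and $0<t_0\le1/4$. For every time law and every estimator,*
$$\sup_{p,q\in\mathcal D_M}\mathbb E\iint\|\hat{\mathbf v}_t-\mathbf v_t\|^2p_t\,dz\,d\nu(t)\ge c_d\,\nu([t_0,2t_0])\min\Big\{1,\frac{M}{n\,t_0^d}\Big\}.$$

Appendix A.4 contains the proof. Take $R=n^2$ in (1), and take $t_0$ either fixed or equal to $n^{-1/d}/4$. This gives the following rates.

**Corollary 3.1 (Minimax loss).** *Fix $d$ and $M\ge100^d$. Up to constants independent of $n$, the minimax flow-matching loss over $\mathcal D_M$ lies*

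1. *between $1/n$ and $\log n/n$ for every regular time law;*
2. *between $n^{-1/d}$ and $(\log n/n)^{1/d}$ for the uniform time law, when $d\ge2$.*

*The upper bounds hold for all $M\ge1$ and also cover the witness $\mathbf g$.*

The dimension therefore enters the exponent only through times near the endpoints.

### 3.2 Learning a Convolution

At a fixed time, $p_t$ is a convolution of two bounded densities. We first study this problem on a finite abelian group $G$ of order $N$. Norms, inner products and densities on $G$ refer to the uniform probability measure. For a density $a$ and $\bar X\sim a$, write
$$(a*\varphi)(z)=\mathbb E\,\varphi(z-\bar X),\qquad(a\star w)(y)=\mathbb E\,w(y+\bar X),$$
so that $\langle a*\varphi,w\rangle=\langle\varphi,a\star w\rangle$.

Suppose we have $n$ draws from each of two densities $a,b\le L$. When $N\gg n$, neither density can be estimated. We look instead for a bounded *surrogate* $f$ that acts like $a$ under convolution. This idea comes from dense models in additive combinatorics (Green and Tao, 2008) and the spectral concentration of random Cayley graphs (Alon and Roichman, 1994).

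Those tools control an unweighted $L^2$ error, which yields only the rate $n^{-1/2}$ for $H^2$. The loss arises where $a*b$ is small, and that set is unknown and may be irregular. We recover the rate $1/n$ by searching for two weights along with the surrogate, and by refining a pilot estimate over rounds of doubling size.

**Algorithm 1 (Surrogate convolution).** Set $\ell=4\log(3Nn)$ and $u'=1$. Let $m_*$ be the largest power of two with $2m_*\le n$. For $m=1,2,4,\dots,m_*$:

1. Take $m$ unused draws from each sample, with empirical densities $\hat a,\hat b$. Set $\delta=10^6L\ell/m$ and $U=u'+\delta$.
2. Find a density $f\le L$ and functions $V,w$ such that
$$V\ge U,\qquad\|V-U\|_1\le\delta,\qquad0\le w\le2/\delta,\qquad\langle w,U\rangle\le2,\tag{2}$$
$$\big\langle(f*\varphi-\hat a*\varphi)^2,\,1/V\big\rangle\le\frac{2\ell}{m}\big\langle\varphi^2,\,1+\hat a\star w\big\rangle\quad\text{for all }\varphi:G\to\mathbb R.\tag{3}$$
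If there are none, set $f=1$.
3. Replace $u'$ by $f*\hat b$.

By a Schur complement, (3) is a linear matrix inequality in $(f,V,w)$, so Step 2 is a semidefinite program. We select the feasible point of least norm. It is a semialgebraic, hence measurable, function of the inputs.

To handle conditional expectations, let each draw $\bar Y\sim b$ carry a mark $\Phi\in[1/2,1]$, the pairs being i.i.d. Define $b_\Phi(y)=N\,\mathbb E[\Phi\mathbf 1\{\bar Y=y\}]$, and let $\hat b_\Phi$ be its empirical version on the current batch. The algorithm does not use the marks.

**Theorem 3.3 (Convolution in Hellinger distance).** *For all densities $a,b\le L$ on $G$ and every such mark, the last round of Algorithm 1 satisfies*
$$\mathbb E\,H^2(f*\hat b_\Phi,\;a*b_\Phi)\le4\cdot10^6\,\frac{L\log(3Nn)}{n}.$$

Appendix A.1 contains the proof. For any pilot, a convex duality argument supplies weights that make the true $a$ feasible with high probability. Conversely, every feasible point reduces the error of the pilot by a constant factor, down to the scale $\delta$.

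### 3.3 Averaging over Time

Fix $t\in(0,1/2]$. Let $S=R^3$, and identify $G=(\mathbb Z/S\mathbb Z)^d$ with $\{0,\dots,S-1\}^d$. Round the data coordinatewise to
$$\bar X=\lfloor S(1-t)X\rfloor,\qquad\bar Y=\lfloor StY\rfloor .$$
Both have densities at most $L=Mt^{-d}$ on $G$. Run Algorithm 1, and use the marks $\Phi_0=1$ and $\Phi_i=(1+Y^{(i)})/2$ for $1\le i\le d$.

Let $k$ be the uniform density on $[0,R^{-2})^d$, and return to $\mathbb R^d$ through $\Gamma\varphi(z)=N^{-1}\sum_{c\in G}\varphi(c)k(z-c/S)$. The estimator is
$$\hat\rho^{\,i}_t=\Gamma(f*\hat b_{\Phi_i}),\qquad\hat p_t=\hat\rho_t^{\,0},\qquad\hat{\mathbf v}_t^{(i)}(z)=\frac{2\hat\rho_t^{\,i}(z)/\hat\rho_t^{\,0}(z)-1-z^{(i)}}{1-t},\tag{4}$$
with $0/0=1$. For $t<1/2$, exchange the two samples and change the sign of the velocity to obtain $\hat p_{1-t}$ and $\hat{\mathbf v}_{1-t}$. Finally, put
$$\hat{\mathbf g}(\cdot,t)=\hat\pi\,\hat{\mathbf v}_t+(1-\hat\pi)\,\hat{\mathbf v}_{1-t},\qquad\hat\pi=\frac{\hat p_t}{\hat p_t+\hat p_{1-t}}.$$
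All these fields have norm at most $2\sqrt d$ on $\Omega$.

It remains to show that a finite resolution suffices. Let $\rho_t^i$ be the density of the measure $\mathbb E[\Phi_i\mathbf 1\{Z_t\in\cdot\}]$.

**Lemma 3.1 (Velocity averaging).** *For $p,q\in\mathcal D_M$ and $0\le i\le d$,*
$$\int\|\rho_t^i*k-\rho_t^i\|_1\,d\nu(t)\le C_dM\sqrt{\omega_\nu(1/R)}.$$

Appendix A.2 contains the proof. The interpolation is free transport with velocity $Y-X$, and the lemma adapts the averaging lemma of Golse et al. (1988) to a general time law. Fast oscillations of $p$ and $q$ survive in $p_t$ only when their rescaled frequencies match, and a given pair matches only briefly.

## 4 From a Learned Field to a Finite-Sample Test

### 4.1 Testing Power

We train $\hat{\mathbf g}$ on $n$ pairs and run ZF2ST with $\mathbf h=\hat{\mathbf g}$ on $n$ further pairs, drawing the times from $\nu$.

**Theorem 4.1 (Power with a learned witness).** *Let $\alpha\in(0,1)$ and $\alpha(n_{\rm perm}+1)\ge1$.*

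1. *The test has level $\alpha$. For all distinct $p,q\in\mathcal D_M$, its Type-II error is at most*
$$\frac{4r_n(\nu)+6d/(\alpha n)}{\mathrm{ZFD}_\nu(p,q)}.$$
2. *The held-out mean $\widehat D$ of $\|\hat{\mathbf g}(\widetilde Z_{t_i},t_i)\|^2$ satisfies $\mathbb E\big(\widehat D^{1/2}-\mathrm{ZFD}_\nu^{1/2}\big)^2\le2r_n(\nu)+8d/n$.*
3. *For $\varepsilon\in(0,1)$ there are $p,q\in\mathcal D_2$ with $\mathrm{ZFD}_\nu\ge\varepsilon^2/(36n)$ against which every level-$\alpha$ test has power at most $\alpha+\varepsilon$.*

Appendix A.5 contains the proof. For a regular time law, ZF2ST thus detects a discrepancy of order $\log n/n$, which is minimax up to the logarithm. For the uniform law and $d\ge2$, it detects a discrepancy of order $(\log n/n)^{1/d}$.

### 4.2 Why Time Averaging and Nonlinearity Are Needed

By Remark 1, all time laws identify $p=q$ at the population level. With finite samples they split into two classes.

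**Theorem 4.2 (Testable time laws).** *Let $M\ge3$ and $\alpha\in(0,1)$.*

1. *If $\nu$ has no atom and $R=n$, then $r_n(\nu)\to0$. Hence, for each $\varepsilon>0$, the power of ZF2ST tends to one uniformly over pairs in $\mathcal D_M$ with $\mathrm{ZFD}_\nu\ge\varepsilon$.*
2. *If $\nu(\{t\})>0$, then at every sample size, every level-$\alpha$ test has worst-case power at most $\alpha$ over pairs in $\mathcal D_M$ with $\mathrm{ZFD}_\nu\ge\nu(\{t\})/5000$. Moreover, no estimator of $\mathbf g$ is uniformly consistent in $L^2(\mu)$.*

Appendix A.6 contains the proof. In particular, the midpoint velocity cannot be learned uniformly at any rate, although the velocity on any fixed window around the midpoint is learned at rate $\log n/n$.

The gain also does not come from using all cross pairs alone. Let $\nu$ be uniform on $[1/4,1/2]$, and let $\mathcal H=L^2(\nu\otimes dz;\mathbb R^d)$ with $z\in\Omega$. A *linear smoother* of the flux has the form
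$$\hat{\mathbf j}=n^{-2}\sum_{i,i'}\Psi(X_i,Y_{i'}),$$
where $\Psi:\Omega^2\to\mathcal H$ is deterministic and square integrable, and may depend on $n$. This includes kernel smoothing of the cross pairs and plug-in kernel density estimates with preset bandwidths.

**Proposition 4.1 (Linear smoothers).** *For $d\ge3$ and $M\ge2$, every linear smoother satisfies $\sup_{p,q\in\mathcal D_M}\mathbb E\|\hat{\mathbf j}-\mathbf j\|_{\mathcal H}^2\ge c_d\,n^{-2/d}$. With $R=n^2$, the estimator $\hat p_t\hat{\mathbf v}_t$ attains $O(\log n/n)$ in the same loss.*

Appendix A.7 contains the proof. The result parallels the gap between linear and nonlinear estimators in wavelet estimation (Donoho and Johnstone, 1998).

## 5 Conclusion

Bounded densities suffice to learn a data-to-data flow-matching field at a near-parametric rate, provided time is averaged and the endpoints are downweighted. This gives zero-flow testing a finite-sample theory that includes witness learning, together with an exact criterion for which time laws admit one.

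Several questions remain. Our upper and lower bounds differ by a logarithm. For the uniform time law we prove near-optimality of the velocity estimator, but not of the test. The constants grow with $d$, the bound $M$ is an input, and singular distributions are not covered. Finally, the estimator solves semidefinite programs of size $n^{O(d)}$, and we do not know whether gradient-trained networks attain the same rate.

## Appendix A: Proofs

We use four elementary facts about nonnegative numbers and functions.

- **(H1)** $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,\,(x-y)^2/y\}$.
- **(H2)** $(x-2y)_+\le2(\sqrt x-\sqrt y)^2$.
- **(H3)** $\big(\sqrt{\sum\lambda_cx_c}-\sqrt{\sum\lambda_cy_c}\big)^2\le\sum\lambda_c(\sqrt{x_c}-\sqrt{y_c})^2$. In particular, $\Gamma$ does not increase $H$.
- **(H4)** If $\bar F$ is the mean of $m$ i.i.d. copies of a random function $F:G\to[0,L]$, then $\mathbb EH^2(\bar F,\mathbb EF)\le L/m$. This follows from (H1) and $\operatorname{Var}F(z)\le L\,\mathbb EF(z)$.

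### A.1 Proof of Theorem 3.3

The first three lemmas concern one round, conditionally on the earlier rounds. Thus $u'$ and $U=u'+\delta\ge\delta$ are fixed.

**Lemma A.1 (Weights).** *There are $V,w$ satisfying (2) such that $W=1+a\star w$ obeys*
$$a*(1/W)\le V,\qquad a\star(1/V)\le W.\tag{5}$$

*Proof.* Let $w_0$ maximize $\langle1,\log(1+a\star w)\rangle-\langle w,U\rangle$ over the box $[0,1/\delta]^G$. Put $r=1/(1+a\star w_0)$. The gradient at $w_0$ is $a*r-U$. Hence
$$a*r\le U\ \text{ where }w_0<1/\delta,\qquad a*r\ge U\ \text{ where }w_0>0.$$
It follows that
$$\langle w_0,U\rangle\le\langle w_0,a*r\rangle=\langle a\star w_0,r\rangle\le1.$$

Set $V=\max\{U,a*r\}$. The function $V-U$ vanishes unless $w_0=1/\delta$, so $\|V-U\|_1\le\delta\langle w_0,a*r\rangle\le\delta$.

Set $w=w_0+1/V$. Then $w\le2/\delta$ and $\langle w,U\rangle\le2$. Finally, $1/W\le r$ gives the first inequality in (5), and $w\ge1/V$ gives the second. ∎

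**Lemma A.2 (Feasibility).** *Step 2 is feasible with probability at least $1-1/n$.*

*Proof.* Take $f=a$ and the weights of Lemma A.1, which do not depend on the current batch. Only (3) needs checking. For $x\in G$, define an operator on $L^2(G)$ by
$$T_x\varphi(z)=\frac{\varphi(z-x)}{\sqrt{V(z)W(z-x)}}.$$
Since $V\ge\delta$ and $W\ge1$, we have $\|T_x\|\le\delta^{-1/2}$. The operators $\mathbb E\,T_{\bar X}T_{\bar X}^*$ and $\mathbb E\,T_{\bar X}^*T_{\bar X}$ are multiplication by $(a*(1/W))/V$ and by $(a\star(1/V))/W$. By (5), both have norm at most one.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $E_i$ be independent centered $N\times N$ matrices with $\|E_i\|\le K$, and suppose that $\|\sum\mathbb EE_iE_i^*\|$ and $\|\sum\mathbb EE_i^*E_i\|$ are at most $\sigma^2$. Then
$$\Pr\Big(\Big\|\sum E_i\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2/2}{\sigma^2+Ks/3}\Big).$$
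Apply this to $E_i=T_{\bar X_i}-\mathbb ET_{\bar X}$, with $K=2\delta^{-1/2}$, $\sigma^2=m$ and $s=\sqrt{m\ell}$. Since $\ell/m\le\delta$, the bound is at most $2Ne^{-\ell/4}$. Outside this event, applying $m^{-1}\sum E_i$ to $\sqrt W\varphi$ gives
$$\langle(a*\varphi-\hat a*\varphi)^2,1/V\rangle\le(\ell/m)\langle\varphi^2,W\rangle\quad\text{for all }\varphi.\tag{6}$$

Next, the mean $\bar\zeta$ of $m$ i.i.d. nonnegative variables satisfies $\Pr(\bar\zeta\le\mathbb E\zeta-s)\le\exp(-ms^2/(2\mathbb E\zeta^2))$ (Maurer, 2003). Fix $y$, and take $\zeta=w(y+\bar X)$ and $s=W(y)/2=(1+\mathbb E\zeta)/2$. Then $s^2\ge\mathbb E\zeta$ and $\mathbb E\zeta^2\le(2/\delta)\mathbb E\zeta$, so the probability is at most $e^{-m\delta/4}\le e^{-\ell/4}$.

A union bound over $y$ gives $W\le2(1+\hat a\star w)$ everywhere, which turns (6) into (3). The total failure probability is at most $3Ne^{-\ell/4}=1/n$. ∎

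**Lemma A.3 (Contraction).** *Put $u=a*b$, $\bar u=\hat a*b$ and $\Delta=2\sqrt\delta+H(u',u)+H(\bar u,u)$. For every feasible $(f,V,w)$ and every $\varphi$ with $b/2\le\varphi\le b$,*
$$H(f*\varphi,\hat a*\varphi)\le\Delta/10.$$

*Proof.* By (H1) and (2), both $H(U,u')$ and $H(V,U)$ are at most $\sqrt\delta$. Therefore $H(U,\bar u)\le\Delta$ and $H(V,\bar u)\le\Delta$. Using (2), (H2) and $\Delta^2\ge4\delta$,
$$\begin{aligned}\langle b,1+\hat a\star w\rangle=1+\langle\bar u,w\rangle&\le1+2\langle U,w\rangle+\frac2\delta\|(\bar u-2U)_+\|_1\\&\le5+\frac{4\Delta^2}{\delta}\le\frac{6\Delta^2}{\delta}.\end{aligned}$$
Write $x=f*\varphi$ and $y=\hat a*\varphi$. Since $\varphi^2\le Lb$, constraint (3) gives
$$Q:=\langle(x-y)^2,1/V\rangle\le\frac{12L\ell\,\Delta^2}{m\delta}=12\cdot10^{-6}\Delta^2 .$$

Where $\bar u\ge V/4$, we have $y\ge\bar u/2\ge V/8$. There (H1) gives $(\sqrt x-\sqrt y)^2\le8(x-y)^2/V$. Elsewhere $\sqrt V\le2(\sqrt V-\sqrt{\bar u})$, so
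$$(\sqrt x-\sqrt y)^2\le|x-y|\le2\,\frac{|x-y|}{\sqrt V}\,(\sqrt V-\sqrt{\bar u}).$$
By Cauchy–Schwarz, $H^2(x,y)\le8Q+2\sqrt Q\,\Delta\le\Delta^2/100$. ∎

*Proof of the theorem.* We show by induction that $\mathbb EH^2(u',u)\le\delta$ at the start of each round. In the first round, $H^2\le2\le\delta$.

Assume the bound for the current round. By the triangle inequality,
$$H(f*\hat b_\Phi,a*b_\Phi)\le H(f*\hat b_\Phi,f*b_\Phi)+H(f*b_\Phi,\hat a*b_\Phi)+H(\hat a*b_\Phi,a*b_\Phi).$$
The function $f\le L$ is independent of the current $\bar Y$-batch, and $b_\Phi\le L$. By (H4), the first and third terms each have root mean square at most $\sqrt{L/m}\le10^{-3}\sqrt\delta$. The same holds for $H(\bar u,u)$, so $\Delta$ has root mean square at most $4\sqrt\delta$.

Since $b/2\le b_\Phi\le b$, Lemma A.3 bounds the second term by $\Delta/10+\sqrt2\,\mathbf 1\{\text{Step 2 is infeasible}\}$. By Lemma A.2, its root mean square is at most $0.4\sqrt\delta+\sqrt{2/n}\le0.402\sqrt\delta$. Minkowski's inequality now gives
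$$\mathbb EH^2(f*\hat b_\Phi,a*b_\Phi)\le\delta/4.$$
Taking $\Phi=1$ completes the induction, because $\delta$ halves between rounds. In the last round $m_*>n/4$, so $\delta/4\le10^6L\ell/n$. ∎

### A.2 Proof of Lemma 3.1

Let $F(x,y)=p(x)q(y)\Phi_i(y)$, so that $\|F\|_2\le M$. Write $\rho_t=\rho_t^i$. The Fourier transforms satisfy $\mathcal F\rho_t(\xi)=\mathcal FF((1-t)\xi,t\xi)$.

Fix a smooth compactly supported $\chi$ equal to one on $\Omega^2$. Since $F=F\chi$, Cauchy–Schwarz gives $|\mathcal FF|^2\le C_d\,|\mathcal FF|^2*|\mathcal F\chi|$. Since $\mathcal F\chi$ is a Schwartz function,
$$|\mathcal F\chi(\eta,\eta')|\le C_d(1+\|\eta+\eta'\|)^{-d-1}(1+\|\eta'\|)^{-2}.$$
Consequently,
$$|\mathcal F\rho_t(\xi)|^2\le C_d\iint\frac{|\mathcal FF(\eta,\eta')|^2}{(1+\|\xi-\eta-\eta'\|)^{d+1}(1+\|t\xi-\eta'\|)^{2}}\,d\eta\,d\eta'.$$

If $\|\xi\|>R$, then $\|t\xi-\eta'\|\ge R|t-t_*|$ with $t_*=\langle\eta',\xi\rangle/\|\xi\|^2$. Splitting time into intervals of length $1/R$ gives
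$$\int(1+\|t\xi-\eta'\|)^{-2}\,d\nu(t)\le4\,\omega_\nu(1/R).$$
Integrate first in $t$, then in $\xi$, and then in $(\eta,\eta')$. By Plancherel,
$$\int\int_{\|\xi\|>R}|\mathcal F\rho_t(\xi)|^2\,d\xi\,d\nu(t)\le C_dM^2\omega_\nu(1/R).$$

We always have $|1-\mathcal Fk|\le2$, and $|1-\mathcal Fk(\xi)|\le\sqrt d/R$ when $\|\xi\|\le R$. Also $\|\rho_t\|_2^2\le\|p_t\|_\infty\le2^dM$ and $\omega_\nu(1/R)\ge1/R$. Hence
$$\int\|\rho_t*k-\rho_t\|_2^2\,d\nu(t)\le C_dM^2\omega_\nu(1/R).$$
The functions are supported in $[0,2]^d$, so Cauchy–Schwarz gives the claim. ∎

### A.3 Proof of Theorem 3.1

**Marginals.** Almost surely $\bar X+\bar Y\in\{0,\dots,S-1\}^d$, so the sum in $G$ agrees with the integer sum. The point $\bar Z=(\bar X+\bar Y)/S$ is within $2/S$ of $Z_t$ in each coordinate. We have
$$\Gamma(a*b_{\Phi_i})=\mathbb E[\Phi_i\,k(\cdot-\bar Z)],\qquad\rho_t^i*k=\mathbb E[\Phi_i\,k(\cdot-Z_t)].$$
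These functions differ in $L^1$ by at most $2d(2/S)R^2=4d/R$. By (H1) and (H3),
$$H^2(\hat\rho_t^{\,i},\rho_t^i)\le2H^2(f*\hat b_{\Phi_i},a*b_{\Phi_i})+8d/R+2\|\rho_t^i*k-\rho_t^i\|_1 .$$
The first term is always at most $4$. Theorem 3.3 also applies to it, with $L=Mt^{-d}$ and $N=R^{3d}$. Together with Lemma 3.1 and $1/R\le\sqrt{\omega_\nu(1/R)}$, this bounds $\mathbb E\int H^2(\hat\rho_t^{\,i},\rho_t^i)\,d\nu$ by an expression of the form (1).

**Velocities.** For $x,x'\ge0$ and $r,r'\in[0,1]$,
$$x(r-r')^2\le8\big[(\sqrt{xr}-\sqrt{x'r'})^2+(\sqrt x-\sqrt{x'})^2\big].\tag{7}$$
Indeed, $|r-r'|\le2|\sqrt r-\sqrt{r'}|$, and $\sqrt x\,|\sqrt r-\sqrt{r'}|\le|\sqrt{xr}-\sqrt{x'r'}|+|\sqrt x-\sqrt{x'}|$.

Since $Y-X=(Y-Z_t)/(1-t)$, the true velocity is given by (4) without the hats. Apply (7) with $x=\rho_t^0$, $r=\rho_t^i/\rho_t^0$, and their estimates as $x',r'$. This gives
$$\int\|\hat{\mathbf v}_t-\mathbf v_t\|^2p_t\le128\sum_{i=1}^d\big[H^2(\hat\rho_t^{\,i},\rho_t^i)+H^2(\hat\rho_t^{\,0},\rho_t^0)\big].$$
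The same bounds hold at time $1-t$, with $p$ and $q$ exchanged.

**Witness.** With $\pi=p_t/(p_t+p_{1-t})$,
$$\mathbf g-\hat{\mathbf g}=\pi(\mathbf v_t-\hat{\mathbf v}_t)+(1-\pi)(\mathbf v_{1-t}-\hat{\mathbf v}_{1-t})+(\pi-\hat\pi)(\hat{\mathbf v}_t-\hat{\mathbf v}_{1-t}).$$
By convexity, the sum of the first two terms has squared $L^2(\widetilde p_t)$ norm at most the average of the two velocity losses. The third term has squared norm at most $16d\int(\pi-\hat\pi)^2\widetilde p_t$. By (7) with $x=p_t+p_{1-t}$, followed by (H3), this is at most $C_d[H^2(\hat p_t,p_t)+H^2(\hat p_{1-t},p_{1-t})]$. Summing the bounds proves (1). ∎

### A.4 Proof of Theorem 3.2

We use Assouad's method. Put $s=M^{-1/d}\le1/100$, $Q_0=[0,s]^d$ and $Q_1=Q_0+e_1/2$. Let $q$ be uniform on $Q_0\cup Q_1$, so that $q\in\mathcal D_M$.

Define $r$ by $1/r=2\lfloor1/(32t_0s)\rfloor$. Then $16t_0s\le r\le32t_0s<t_0/2$. Tile $\Omega\cap\{x^{(1)}\ge1/2\}$ by $r^{-d}/2$ cubes $C$ of side $r$, and cut each into two equal boxes $C^\pm$. For signs $\sigma_C$, let
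$$p_\sigma=1+\gamma\sum_C\sigma_C(\mathbf 1_{C^+}-\mathbf 1_{C^-}),\qquad\gamma^2=\tfrac18\min\{1,(nr^d)^{-1}\}.$$
Flipping one sign changes $p_\sigma$ by at most $2\gamma^2r^d$ in $H^2$. The two laws of the data are therefore within total variation $(2n\gamma^2r^d)^{1/2}\le1/2$.

Fix $t\in[t_0,2t_0]$. Let $\lambda=t/(1-t)\in[t_0,4t_0]$ and $T=Z_t/(1-t)=X+\lambda Y$. The sets $E_C=\{x:x-\lambda Q_0\subset C^+\}$ are disjoint up to null sets. Each has volume at least $(r/4)^d$, because $\lambda s\le r/4$. For $x\in E_C$, the set $x-\lambda Q_1$ lies in $\Omega$ and misses $C$, because $r<\lambda/2\le1/2$.

The pair $(T,Y)$ has density $p_\sigma(x-\lambda y)q(y)$. On $E_C$, the density of $T$ is thus at least $1/2$, and
$$\mathbb E[Y^{(1)}\mid T=x]=\frac{(1+\gamma\sigma_C)\,s/2+w_1m_1}{1+\gamma\sigma_C+w_1}.$$
Here $w_1\in[1/2,3/2]$ is the average of $p_\sigma$ over $x-\lambda Q_1$, and $m_1=\mathbb E[Y^{(1)}\mid T=x,Y\in Q_1]\ge1/2$. Neither depends on $\sigma_C$. Flipping $\sigma_C$ changes the displayed mean by at least
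$$(m_1-s/2)\,\frac{2\gamma w_1}{(1+w_1)^2}\ge\frac\gamma5.$$
It changes the velocity at $(1-t)x$ by at least as much.

For any field, the losses on $\{T\in E_C\}$ under the two signs therefore sum to at least $(r/4)^d\gamma^2/100$. Use the total variation bound, average over uniform signs, and sum over $C$. The Bayes risk at each $t\in[t_0,2t_0]$ is then at least $c_d\gamma^2$. The prior does not depend on $t$, so we may integrate against $\nu$. Since $r^d\le32^dt_0^d/M$, the claim follows. ∎

### A.5 Proof of Theorem 4.1

**Part 1.** Under the null, swapping a held-out pair and flipping its coin preserves the law and negates the score. The sign-flip test is therefore valid for every time law, as in Wang et al. (2026b).

Write $D=\|\mathbf g\|_\mu^2$. By Markov's inequality, $\|\mathbf h-\mathbf g\|_\mu^2\le D/4$ with probability at least $1-4r_n(\nu)/D$. Condition on such a training sample. The mean score $\tau=\langle\mathbf h,\mathbf g\rangle_\mu$ satisfies
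$$2\tau\ge\|\mathbf h\|_\mu^2+3D/4\ge\sqrt{3D}\,\|\mathbf h\|_\mu>0,$$
and $\mathbb Es_i^2\le d\|\mathbf h\|_\mu^2$.

The difference $\hat\tau-\hat\tau^{(b)}$ is the mean of the variables $(1-\epsilon_i)s_i$, where the $\epsilon_i$ are the random signs. These variables have mean $\tau$ and second moment $2\mathbb Es_i^2$. By Chebyshev's inequality,
$$\Pr(\hat\tau^{(b)}\ge\hat\tau)\le\frac{8d}{3nD}.$$
The test fails to reject only if at least $\lfloor\alpha(n_{\rm perm}+1)\rfloor\ge\alpha(n_{\rm perm}+1)/2$ of these events occur. Markov's inequality, used as in English et al. (2026), bounds this probability by $16d/(3\alpha nD)\le6d/(\alpha nD)$.

**Part 2.** Since $\|\hat{\mathbf g}\|^2\le4d$, the scalar case of (H4) gives $\mathbb E(\widehat D^{1/2}-\|\hat{\mathbf g}\|_\mu)^2\le4d/n$. Combine this with Theorem 3.1 and the triangle inequality.

**Part 3.** Take $p=1$ and $q(y)=1+\gamma(2y^{(1)}-1)$ with $\gamma=\varepsilon/\sqrt n$. Jensen's inequality gives $\mathrm{ZFD}_\nu\ge\|\mathbb E(Y-X)\|^2=\gamma^2/36$. Also $H^2(p,q)\le\gamma^2/3$. The law of the $2n$ pairs is thus within total variation $(2n\gamma^2/3)^{1/2}\le\varepsilon$ of the uniform null. ∎

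### A.6 Proof of Theorem 4.2

**Part 1.** An atomless law has a uniformly continuous distribution function, so $\omega_\nu(1/n)\to0$. The integral in (1) tends to zero by dominated convergence. Now apply Theorem 4.1.

**Part 2.** In this part, $x,y,X,Y,Z_s$ denote first coordinates, and the other coordinates are independent and uniform. Set
$$p_\xi(x)\propto1+\mathbf 1\{x<\tfrac12\}\cos((1-t)\xi x),\qquad q_\xi(y)\propto1+\mathbf 1\{y>\tfrac12\}\cos(t\xi y).$$
The normalizing constants tend to one as $\xi\to\infty$, so both densities eventually belong to $\mathcal D_3$.

For $s\in\{t,1-t\}$, expand $\mathbb E[(Y-X)e^{\mathrm i\xi Z_s}]$ into exponentials. The frequencies in $(x,y)$ are
$$\xi\big(1-s+\sigma(1-t),\;s+\sigma't\big),\qquad\sigma,\sigma'\in\{-1,0,1\}.$$
By the Riemann–Lebesgue lemma, only a zero frequency contributes to the limit. This requires $s=t$ and $\sigma=\sigma'=-1$, and its contribution is
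$$\frac14\int_0^{1/2}\!\!\int_{1/2}^1(y-x)\,dy\,dx=\frac1{32}.$$
The witness $e_1\cos(\xi z^{(1)})$ has norm at most one, and its alignment with $\mathbf g(\cdot,t)$ under $\widetilde p_t$ is therefore at least $1/64-o(1)$. By Cauchy–Schwarz, $\mathrm{ZFD}_\nu(p_\xi,q_\xi)\ge\nu(\{t\})/5000$ for all large $\xi$.

Fix the sample size, and draw $\xi$ uniformly from $[\Xi,2\Xi]$. Up to a factor that tends to one uniformly, the joint density of the data given $\xi$ is one plus a finite sum of bounded multiples of $e^{\mathrm i\xi\theta}$. Each $\theta$ is a nonzero linear form in the observations, so it is nonzero almost everywhere. As $\Xi\to\infty$, the mixture density therefore tends to one almost everywhere. By Scheffé's lemma, the mixture converges to the uniform null in total variation. The worst-case power is thus at most $\alpha$.

Finally, Part 1 of Appendix A.5 uses only the risk bound of the witness. A uniformly consistent estimator of $\mathbf g$ would give a uniformly consistent test, which we have just excluded. ∎

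### A.7 Proof of Proposition 4.1

Let $\mathcal R$ be the worst-case risk, and put $J=\lceil n^{2/d}\rceil$. For $\kappa\in\{2,4,\dots,2J\}^d$, define
$$f_\kappa(x)=\mathbf 1\{x^{(1)}<\tfrac12\}\cos(4\pi\kappa\cdot x),\qquad f'_\kappa(y)=\mathbf 1\{y^{(1)}>\tfrac12\}\cos(2\pi\kappa\cdot y).$$
Each family is orthogonal in $L^2(\Omega)$, has mean zero, and is bounded by one. Extend the flux bilinearly in $(p,q)$ to $\mathbf j[f,f']$, and write $\Psi[f,f']=\iint\Psi(x,y)f(x)f'(y)\,dx\,dy$.

**Signal.** The Fourier coefficient
$$\int e^{-6\pi\mathrm i\kappa\cdot z}\,\mathbf j^{(1)}_t[f_\kappa,f'_\kappa]\,dz=\iint(y^{(1)}-x^{(1)})f_\kappa(x)f'_\kappa(y)\,e^{-6\pi\mathrm i\kappa\cdot((1-t)x+ty)}\,dx\,dy$$
equals $1/32$ at $t=1/3$, because the oscillating terms vanish on integrating the second coordinates. It is $12\pi dJ$-Lipschitz in $t$. Hence $\|\mathbf j[f_\kappa,f'_\kappa]\|_{\mathcal H}^2\ge c_d/J$.

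**Bias.** The bias $\Psi[p,q]-\mathbf j[p,q]$ is bilinear. Its norm is at most $\sqrt{\mathcal R}$ at the four pairs $(1\pm f_\kappa,1\pm f'_\kappa)$, and so also at $(f_\kappa,f'_\kappa)$ by polarization. Thus either $\mathcal R\ge c_d/(4J)$, or $\|\Psi[f_\kappa,f'_\kappa]\|_{\mathcal H}^2\ge c_d/(4J)$ for every $\kappa$.

**Variance.** In the second case take $p=q=1$. By the Hoeffding decomposition, the variance is at least $n^{-2}$ times the squared norm of the doubly centered part of $\Psi$. Bessel's inequality gives
$$\mathcal R\ge n^{-2}\sum_\kappa\|\Psi[f_\kappa,f'_\kappa]\|_{\mathcal H}^2\ge\frac{J^d}{n^2}\cdot\frac{c_d}{4J}\ge\frac{c_d}{4J}.$$
Since $J\le2n^{2/d}$, this proves the lower bound.

**Upper bound.** We have $f*\hat b\le L$, and $\Gamma$ does not increase the supremum norm. For $t\in[1/4,1/2]$, both $p_t$ and $\hat p_t$ are therefore at most $L\le4^dM$. Write
$$\hat p_t\hat{\mathbf v}_t-\mathbf j_t=p_t(\hat{\mathbf v}_t-\mathbf v_t)+(\hat p_t-p_t)\hat{\mathbf v}_t .$$
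Since $(\hat p_t-p_t)^2\le4L(\sqrt{\hat p_t}-\sqrt{p_t})^2$, the squared $L^2(\Omega)$ error is at most $C_dM\mathcal L_t$. Theorem 3.1 completes the proof. ∎
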